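# Proving the Collapse of Q-Functions by Comparing Two Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent acts at high frequency, its $Q$-function barely distinguishes between actions. Tallec, Blier and Ollivier (2019) made this precise. With time step $h$, one has $Q_h=V_h+O(h)$, while the rescaled advantage $(Q_h-V_h)/h$ has a limit that still ranks actions. We give a simpler proof of both statements, under weaker assumptions. We compare the state reached by an action with the state reached by the policy's own action, so that only differences of $V_h$ appear. The collapse then takes one subtraction, and the limit takes one application of the mean value theorem. The error analysis of discretized trajectories and the convergence of value functions, on which the original proof of the limit rests, are no longer needed.

## 1. Introduction

Many reinforcement learning problems come from physical systems that are observed and controlled every $h$ seconds. A single action then lasts for a short time and has little effect on the return. Baird (1994) pointed out that this undermines $Q$-learning, which chooses actions by comparing their values.

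Tallec, Blier and Ollivier (2019), cited below as TBO, turned this observation into a theorem. Their main result (TBO, Thm. 2) is the *collapse*
$$Q_h(s,a)=V_h(s)+O(h).$$
Its companion (TBO, Thm. 3) identifies the coefficient of $h$ and shows that this coefficient suffices for policy improvement.

Their proofs expand the discounted value of the next state around the current state. This produces a term $(\gamma^h-1)V_h(s)$, which involves the size of $V_h$ itself. To control it, the collapse needs $V_h(s)$ to stay bounded, and the companion needs $V_h(s)$ to converge. That convergence is the longest part of the argument. It requires a global error bound for discretized trajectories, followed by a truncation of the return at a horizon depending on $h$.

The term can be avoided. The value $V_h(s)$ is itself an action value, namely that of the action chosen by the policy. Two action values at the same state carry the same discount factor, and their difference involves $V_h$ only through its increment between two nearby points.

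This paper makes three contributions:

- We prove the collapse by one subtraction, with no Taylor expansion of the value function or of the discount factor (Sec. 3).
- We obtain the limit of the advantage from the same identity, without proving or assuming that value functions converge (Sec. 4.1).
- We show when the one regularity assumption behind the collapse follows from the model (Sec. 4.2), and that the proof extends to action-independent Brownian noise (Sec. 5).

Secs. 3 and 4.1 contain the complete new proof. They use no result of TBO and nothing from our appendix.

## 2. Related Work

We keep the setting and the conclusions of TBO, who build on Baird (1994) and Doya (2000). We also keep one of their arguments: the auxiliary function $B$ at the end of Sec. 4.1 is theirs, and we reproduce the short computation with it in full.

Jia and Zhou (2023) derive a first-order expansion of action values for diffusions, and Zhang et al. (2026) give a short version of that derivation through Dynkin's formula. There the agent holds one action for a time $h$ and then acts in continuous time, so the continuation value does not depend on $h$. As Jia and Zhou stress, this is a different $Q$-function from that of TBO. Wiltzer et al. (2024) study its distributional analogue. For the discretized process, Zhu (2026, Thm. 3.1) obtains a limit for uniformly elliptic diffusions with smooth coefficients, which excludes deterministic dynamics. Yao et al. (2026) recall the collapse informally, for bounded rewards and smooth value functions.

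Subtracting two Bellman equations is not a new device. It is the usual way to bound differences of action values in Lipschitz decision processes (Hinderer, 2005; Rachelson and Lagoudakis, 2010). Closest to our identity (4) is the advantage Bellman operator of Mou (2026), which has the same subtracted form and serves there to build an algorithm. Our point is that this form proves the theorems of TBO directly and removes their dependence on discretization error estimates.

The tools of Sec. 4.2 are classical. Lemma 1 is the standard stability estimate for Euler's scheme, a version of which is Lemma 1 of TBO. The competition between discounting and the separation of trajectories is known to govern the regularity of value functions (Wang et al., 2023; Harder and Peitz, 2024). Lipschitz conditions that ignore small scales appear in Gottesman et al. (2021).

## 3. Action Values in Near Continuous Time

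### 3.1. Framework

States lie in $\mathbb R^d$, actions lie in an arbitrary set $\mathcal A$, and the dynamics are
$$ds_t/dt=F(s_t,a_t).$$
We assume that for every starting state $s$ and constant action $a$, this equation has a unique differentiable solution $(s^a_t)_{t\ge0}$. By the definition of the derivative at $t=0$, any two actions $a,b$ satisfy
$$\frac{s^a_h-s^b_h}{h}\longrightarrow F(s,a)-F(s,b)\qquad(h\to0).\tag{1}$$

**Discretized process.** Fix a reward rate $r(s,a)$ and a discount $\gamma\in(0,1)$. The decision process $\mathcal M_h$ has transition $s\mapsto s^a_h$, reward $h\,r(s,a)$ and discount factor $\gamma^h$. The time step $h$ is written $\delta t$ in TBO.

**Value functions.** Fix a policy $\pi\colon\mathbb R^d\to\mathcal A$ and put $\bar r(s)=r(s,\pi(s))$. If $(x_k)$ is the trajectory of $\pi$ in $\mathcal M_h$ from $x_0=s$, then
$$V_h(s)=\sum_{k\ge0}\gamma^{kh}\,h\,\bar r(x_k).$$
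We assume that this sum converges, as it does when $r$ is bounded. The action value and its relation to $V_h$ are
$$Q_h(s,a)=h\,r(s,a)+\gamma^hV_h(s^a_h),\qquad V_h(s)=Q_h(s,\pi(s)).\tag{2}$$

### 3.2. The Collapse is One Subtraction

TBO assume that $V_h$ is continuously differentiable, with uniformly bounded derivatives. This makes $V_h$ Lipschitz, uniformly in $h$. We need slightly less.

**Theorem 1 (collapse; TBO, Thm. 2).** *Suppose there is a constant $L$ such that, for all small $h$ and all states $x,y$,*
$$|V_h(x)-V_h(y)|\le L\,(\|x-y\|+h).\tag{3}$$
*Then $Q_h(s,a)=V_h(s)+O(h)$ as $h\to0$, for every $(s,a)$.*

In particular, no limit of $Q_h$ can depend on the action.

*Proof.* Put $b=\pi(s)$. By (2),
$$Q_h(s,a)-V_h(s)=h\,\big[r(s,a)-r(s,b)\big]+\gamma^h\big[V_h(s^a_h)-V_h(s^b_h)\big].\tag{4}$$
By (1), $s^a_h-s^b_h=O(h)$, so the right-hand side is $O(h)$ by (3). ∎

## 4. Advantages with a Continuous-Time Limit

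### 4.1. The Rescaled Advantage

Following Baird and TBO, define
$$A_h(s,a)=\frac{Q_h(s,a)-V_h(s)}{h}.$$
From now on $r$ is bounded. Call a policy $\pi'$ *admissible* if $s\mapsto r(s,\pi'(s))$ is continuous and $ds_t/dt=F(s_t,\pi'(s_t))$ has a unique differentiable solution on $[0,\infty)$ from each state $s$. Its continuous-time value is the bounded function
$$V^{\pi'}(s)=\int_0^\infty\gamma^t\,r(s_t,\pi'(s_t))\,dt.$$
We take $\pi$ admissible and write $V=V^\pi$.

**Theorem 2 (limit of the advantage; TBO, Thm. 3).** *Suppose that $V$ and the $V_h$ are differentiable and that, for every $s$,*
$$\nabla V_h(x)\to\nabla V(s)\qquad\text{as }(x,h)\to(s,0).\tag{5}$$
*Then, for every $(s,a)$, $A_h(s,a)$ converges to*
$$A(s,a):=r(s,a)+\nabla V(s)\cdot F(s,a)+(\log\gamma)\,V(s).$$
*Moreover, for every admissible $\pi'$:*

1. *if $A(x,\pi'(x))\ge0$ for all $x$, then $V^{\pi'}\ge V$ everywhere;*
2. *if $V^{\pi'}(s)>V(s)$ for some $s$, then $A(x,\pi'(x))>0$ for some $x$.*

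This covers the full statements in the appendix of TBO. They assume that $\nabla V_h\to\nabla V$ pointwise and that the Hessians of the $V_h$ have a uniform bound $C$. These assumptions give (5), because
$$\|\nabla V_h(x)-\nabla V(s)\|\le C\|x-s\|+\|\nabla V_h(s)-\nabla V(s)\|.$$

*Proof.* Put $b=\pi(s)$ and divide (4) by $h$. By the mean value theorem, for some $\xi_h$ on the segment from $s^b_h$ to $s^a_h$,
$$A_h(s,a)=r(s,a)-r(s,b)+\gamma^h\,\nabla V_h(\xi_h)\cdot\frac{s^a_h-s^b_h}{h}.$$
Since $\xi_h\to s$, (1) and (5) show that this converges to $A(s,a)-A(s,b)$.

Now let $(s_t)$ be the trajectory from $s$ of an admissible policy $\pi'$, and set
$$B(t)=\int_0^t\gamma^u\,r(s_u,\pi'(s_u))\,du+\gamma^tV(s_t).$$
The chain rule gives $B'(t)=\gamma^tA(s_t,\pi'(s_t))$. For $\pi'=\pi$, the function $B$ is constantly equal to $V(s)$. Hence $A(s,b)=B'(0)=0$, and the limit is $A(s,a)$.

For general $\pi'$, we have $B(0)=V(s)$, and $B(t)\to V^{\pi'}(s)$ as $t\to\infty$ because $V$ is bounded. If $B'\ge0$ throughout, then $V^{\pi'}(s)\ge V(s)$, which proves 1. If $V^{\pi'}(s)>V(s)$, then $B'$ is positive somewhere, which proves 2. ∎

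### 4.2. Checking Regularity on the Model

The proof of the main result is now complete. Like the hypothesis of TBO, however, (3) is a condition on $V_h$, and one may ask what follows from the dynamics and rewards alone. Put $f(s)=F(s,\pi(s))$ and consider the following conditions, with $K>0$:

**(M)** The reward $r$ is bounded, $\bar r$ is $L_r$-Lipschitz, $\|f\|\le m$, and $f$ and all the maps $F(\cdot,a)$ are $K$-Lipschitz.

All of these are among the assumptions under which TBO prove that $V_h\to V$.

**Theorem 3.**

1. *Under (M), $Q_h(s,a)\to V(s)$ for every $(s,a)$. In particular, $V_h(s)\to V(s)$.*
2. *Under (M), if $\gamma e^K<1$, then (3) holds, and therefore $Q_h(s,a)=V_h(s)+O(h)$.*
3. *Whenever $\gamma e^K\ge1$, there is a smooth model satisfying (M) in which $A_h(s,a)\to+\infty$ for some $(s,a)$.*

Thus the continuous-time limit of $Q_h$ is $V$ under (M) alone. The rate $O(h)$ requires a further assumption, so the hypothesis of Theorem 1 cannot simply be dropped. The proof is in Appendix A.

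## 5. Discussion

**What has been removed.** The table compares the ingredients of the two proofs.

| Ingredient | TBO, Thms. 2 and 3 | Theorems 1 and 2 |
|---|---|---|
| Expansion of $\gamma^h$ | both statements | not used |
| Bound on the size of $V_h(s)$ | both statements | not used |
| Differentiability of $V_h$ | both statements | limit only |
| Second-order expansions of $V_h$ and of the flow | limit | not used |
| Global error bound for discretized trajectories | limit | not used |
| Convergence $V_h\to V$ by truncating the return | limit | not used |
| Auxiliary function $B$ | ranking of actions | ranking, and formula for the limit |

The original proof of the collapse was already short, and the gain there is to replace its chain of expansions by an exact identity. The larger gain is for the limit, where a lemma and a theorem leave the argument.

**Stochastic environments.** TBO expect their results to persist under Brownian noise. The state then moves by about $\sqrt h$ in one step, so a Lipschitz comparison with the current state yields only $O(\sqrt h)$. Two actions driven by the same noise stay much closer to each other. Consider
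$$ds_t=F(s_t,a_t)\,dt+\Sigma(s_t)\,dW_t,$$
where $W$ is a Brownian motion. Take the model and the policy measurable and $r$ bounded, and define $V_h$ and $Q_h$ as expected returns.

**Theorem 4.** *Suppose that each $F(\cdot,a)$ is bounded and $K$-Lipschitz, that $\Sigma$ is $K$-Lipschitz in Frobenius norm, and that (3) holds. Then $Q_h(s,a)=V_h(s)+O(h)$ for every $(s,a)$.*

The proof, in Appendix A, uses neither ellipticity nor any derivative of $V_h$. It does need the noise to be independent of the action. Indeed, take $ds_t=a_t\,dW_t$, $\pi\equiv0$ and $r(s,a)=\min(|s|,1)$. Then $V_h=h\bar r/(1-\gamma^h)$ satisfies (3), but
$$Q_h(0,1)-V_h(0)=\frac{h\gamma^h}{1-\gamma^h}\,\mathbb E\min(|W_h|,1)$$
has order $\sqrt h$.

**Scope.** TBO also analyze exploration schemes and learning rates. Those results are separate from the collapse, and we do not treat them.

## 6. Conclusion

The collapse of the $Q$-function and the limit of the rescaled advantage both follow from comparing two actions at the same state. A Lipschitz bound on the resulting difference gives the first, and the mean value theorem gives the second. Neither requires following a discretized trajectory beyond its first step.

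## A. Proofs

This appendix proves the two complements, Theorems 3 and 4. We begin with a stability estimate that covers discretized and continuous trajectories together.

**Lemma 1.** *Assume (M) and $Kh\le1/2$. Let each of $(x_k)$ and $(y_k)$ be either a trajectory of $\pi$ in $\mathcal M_h$, or a continuous-time trajectory of $\pi$ sampled at the times $kh$. Then*
$$\|x_k-y_k\|\le e^{Kkh}\,(\|x_0-y_0\|+2mh).$$

*Proof.* A step of either kind from a state $x$ solves $\dot z=G(z)$ on $[0,h]$ with $z_0=x$, where $G=F(\cdot,\pi(x))$ or $G=f$. In both cases $G$ is $K$-Lipschitz and $G(x)=f(x)$. The largest speed $v$ during the step satisfies $v\le m+Khv$, so $v\le2m$. Hence
$$\|z_h-x-hf(x)\|\le\int_0^hK\|z_t-x\|\,dt\le Kmh^2.$$
The distance $d_k=\|x_k-y_k\|$ therefore satisfies $d_{k+1}\le(1+Kh)d_k+2Kmh^2$, that is,
$$d_{k+1}+2mh\le(1+Kh)(d_k+2mh).$$
Iterate this and use $1+Kh\le e^{Kh}$. ∎

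**Proof of Theorem 3.** Take $h\le\min(1,1/(2K))$ throughout.

*Part 1.* Let $(x_k)$ be the trajectory of $\pi$ in $\mathcal M_h$ from $s^a_h$, and let $(s_t)$ be its continuous-time trajectory from $s$. For fixed $t$, Lemma 1 gives
$$\|x_{\lfloor t/h\rfloor}-s_t\|\le e^{Kt}\big(\|s^a_h-s\|+2mh\big)+mh\longrightarrow0.$$
Write the return as an integral:
$$V_h(s^a_h)=\int_0^\infty\gamma^{h\lfloor t/h\rfloor}\,\bar r(x_{\lfloor t/h\rfloor})\,dt.$$
The integrand tends to $\gamma^t\bar r(s_t)$, and its absolute value is at most $\gamma^{t-1}\sup|r|$. By dominated convergence $V_h(s^a_h)\to V(s)$, so $Q_h(s,a)\to V(s)$ by (2). Taking $a=\pi(s)$ gives $V_h(s)\to V(s)$.

*Part 2.* Put $c=-\log\gamma-K>0$. Applying Lemma 1 to the discretized trajectories from $x$ and $y$ yields
$$|V_h(x)-V_h(y)|\le L_r\,(\|x-y\|+2mh)\sum_{k\ge0}h\,e^{-ckh}.$$
The sum is at most $h+1/c\le1+1/c$. Thus (3) holds with $L=L_r(1+1/c)\max(1,2m)$, and Theorem 1 applies.

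*Part 3.* Take $d=1$, $\mathcal A=\{0,1\}$, and
$$F(s,a)=K\tanh s+a,\qquad r(s,a)=\tanh s,\qquad\pi\equiv0.$$
This model satisfies (M). Under action $0$ we have $\sinh s_t=e^{Kt}\sinh s_0$, and in particular $V_h(0)=0$.

Holding action $1$ from state $0$ for a time $h$ leads to a state $x_0\ge h$. The subsequent trajectory of $\pi$ satisfies $\sinh x_k\ge he^{Kkh}$. Put $T=K^{-1}\log(1/h)$, so that $he^{Kkh}\le1$ when $kh\le T$. Since $\tanh y\ge\min(1,\sinh y)/\sqrt2$ for $y\ge0$, and $\gamma e^K\ge1$,
$$A_h(0,1)=\gamma^h\sum_{k\ge0}\gamma^{kh}\tanh x_k\ \ge\ \frac{\gamma^h}{\sqrt2}\sum_{0\le k\le T/h}h\,(\gamma e^K)^{kh}\ \ge\ \frac{\gamma^h\,T}{\sqrt2}.$$
This tends to $+\infty$ as $h\to0$. ∎

**Proof of Theorem 4.** A stochastic differential equation with globally Lipschitz coefficients and a deterministic initial state has a unique strong solution, whose second moment is bounded on bounded time intervals (Karatzas and Shreve, 1991, Ch. 5, Thms. 2.5 and 2.9).

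Put $b=\pi(s)$. Let $s^a_t$ and $s^b_t$ be the solutions from $s$ with constant actions $a$ and $b$, driven by the same $W$. Their difference is
$$\int_0^t\!\big[F(s^a_u,a)-F(s^a_u,b)\big]du+\int_0^t\!\big[F(s^a_u,b)-F(s^b_u,b)\big]du+\int_0^t\!\big[\Sigma(s^a_u)-\Sigma(s^b_u)\big]dW_u.$$
Define the finite quantities
$$D=\sup_x\|F(x,a)-F(x,b)\|,\qquad w=\sup_{t\le h}\big(\mathbb E\|s^a_t-s^b_t\|^2\big)^{1/2}.$$
Minkowski's inequality and the Itô isometry give $w\le Dh+Khw+K\sqrt h\,w$. Once $K(h+\sqrt h)\le1/2$, it follows that
$$\mathbb E\|s^a_h-s^b_h\|\le w\le2Dh.$$
Identity (4) holds with an expectation on its last bracket, so (3) gives
$$|Q_h(s,a)-V_h(s)|\le h\,|r(s,a)-r(s,b)|+L(2D+1)\,h.\qquad∎$$
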